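# MOMENT THRESHOLDS FOR SPATIAL RANKS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

In Euclidean space, the spatial rank function determines the distribution without any moment assumption. We study this property for the intrinsic rank function of a Hadamard manifold, that is, the gradient of the expected geodesic distance. Among rotationally symmetric Hadamard manifolds that are asymptotic to a cone, with scale-invariant bounds on derivatives, Euclidean space is the only one where the property holds. On each of the others, in every dimension $n\ge2$, Student laws with sufficiently few degrees of freedom share their rank function with an infinite-dimensional family of distributions. For surfaces, we determine how many moments restore identifiability. A moment of order $1/2$ suffices on every Hadamard surface, and no smaller order does so in general. On a rotationally symmetric Hadamard surface of total curvature $2\pi(1-\alpha)$, any order above $p_*(\alpha)=\sup_{\ell\ge1}\operatorname{dist}(\ell/\alpha,\mathbb Z)$ suffices, and under the derivative bounds no order below it does. If the total curvature of such a surface is infinite, no moment is needed.

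*Key words and phrases.* Characterization of distributions, Hadamard manifolds, heavy tails, spatial depth, spatial quantiles, spatial ranks.

## 1. Introduction.

The spatial quantiles of Chaudhuri (1996) are obtained by inverting the rank function $x\mapsto \mathrm E[(x-X)/\|x-X\|]$. They exist for every distribution on $\mathbb R^n$, however heavy its tails, and the rank function determines that distribution (Koltchinskii (1997), Theorem 2.5). This combination is what makes the rank function a multivariate distribution function. A recent preprint (arXiv:2607.04375) extends the characterization to spatial depth and to Hilbert spaces.

Konen and Paindaveine (2023) carried these properties to the hypersphere. They project the sphere stereographically onto the tangent space at a Fréchet median and use Euclidean quantiles there. The more obvious construction averages the unit tangent vectors of the geodesics joining $x$ to the observations, and needs neither a chart nor a reference point. It cannot work on the sphere, where it vanishes for every antipodally symmetric distribution. One may hope that antipodal points, or more generally cut points, are the only obstacle. The place to test this is the class of Hadamard manifolds, which are complete, simply connected and nonpositively curved. There, geodesics are unique and the expected distance is convex, as in $\mathbb R^n$.

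The available evidence supports this hope. Lyons (2014) proved that expected distances determine distributions with a finite mean on real hyperbolic spaces. He also asked about the related property of strong negative type (Lyons (2013)) on general Hadamard manifolds. Hadamard surfaces have negative type (Chalopin, Chepoi and Naves (2015)). Shin and Oh (2026) develop geometric quantiles on Hadamard spaces and leave their characterization property undecided.

We show that the moment-free theorem nevertheless fails, already in dimension two and on real-analytic manifolds arbitrarily close to Euclidean space. It fails on *every* nonflat member of a natural class, the conical models of Definition 2.2. For surfaces in this class we find the critical moment exactly. It depends on the arithmetic of the total curvature, and it jumps from $0$ to at least $1/3$ as soon as the surface is curved. For example, on $\mathbb R^2$ with the metric $(1+|x|^2)^{\alpha-1}|dx|^2$, the critical order is $0$, $1/2$, $2/5$ and $1/3$ for $\alpha=1$, $2$, $5/2$ and $3$, respectively.

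Section 2 introduces the rank function and the manifolds under study. Section 3 gives the failure of characterization in all dimensions, and Section 4 gives the critical moments on surfaces. Section 5 contains final comments. The proofs are collected in Sections S.1–S.4.

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$, with distance $d$ and base point $o$. A moment of order $p$ means $\int d(o,y)^p\,dP(y)$. We write $A\lesssim B$ when $A\le CB$ for a constant $C$, and $a\wedge b=\min(a,b)$.

## 2. Intrinsic spatial ranks.

### 2.1. *The rank function.*

For $x\neq y$, let $e_y(x)$ be the gradient of $d(\cdot,y)$ at $x$. This is the unit vector at $x$ pointing away from $y$.

**Definition 2.1.** The *spatial rank function* and the *spatial depth* of a probability measure $P$ on $M$ are
$$R_P(x)=\int_{M\setminus\{x\}}e_y(x)\,dP(y),\qquad D_P(x)=1-\|R_P(x)\|.$$

The convex Lipschitz function $h_P(x)=\int\{d(x,y)-d(o,y)\}\,dP(y)$ has directional derivatives $\langle R_P(x),v\rangle+P[\{x\}]\|v\|$. Hence $R_P=R_Q$ if and only if $h_P=h_Q$. Put
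$$G(x,y)=d(o,x)+d(o,y)-d(x,y),\qquad 0\le G(x,y)\le2\{d(o,x)\wedge d(o,y)\}.\tag{2.1}$$
With $\nu=P-Q$, we obtain
$$R_P=R_Q\iff\int G(x,y)\,d\nu(y)=0\quad\text{for all }x\in M.\tag{2.2}$$

### 2.2. *Rotationally symmetric manifolds.*

**Definition 2.2.** A *model* is a Hadamard manifold whose metric, in polar coordinates about $o$, is $dr^2+\varphi(r)^2d\omega^2$, where $d\omega^2$ is the round metric of $\mathcal S^{n-1}$. Its *slope* is $\alpha=\lim_{r\to\infty}\varphi'(r)\in[1,\infty]$. The model is *conical* if $\varphi^{(j+1)}(r)=O(r^{-j})$ as $r\to\infty$, for every $j\ge0$.

Nonpositive curvature means that $\varphi$ is convex, so the slope exists. It equals one only for Euclidean space, and it is finite for a conical model. When $n=2$, the total curvature is $2\pi(1-\alpha)$.

We use $\rho=\varphi(r)$ as radial coordinate and call $a(\rho)=\varphi'(r)$ the *profile*. The metric becomes
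$$a(\rho)^{-2}d\rho^2+\rho^2d\omega^2,$$
where $a$ is nondecreasing from $1$ to $\alpha$. A model of finite slope is thus $\alpha$-bi-Lipschitz to $\mathbb R^n$. In a conical model, all the derivatives $(\rho\,\partial_\rho)^ja$ are bounded.

For each $\alpha\ge1$, the real-analytic metric
$$(1+|x|^2)^{\alpha-1}|dx|^2\quad\text{on }\mathbb R^n\tag{2.3}$$
is a conical model of slope $\alpha$. Its profile is $(1+\alpha|x|^2)/(1+|x|^2)$.

## 3. Failure of characterization.

On a conical model, define the Student law with $\sigma>0$ degrees of freedom by
$$dP_\sigma(x)\propto\{1+d(o,x)^2\}^{-(n+\sigma)/2}\,d\mathrm{vol}(x).$$
It has moments of all orders below $\sigma$. For $1\le\alpha<\infty$, let
$$p_*(\alpha)=\sup_{\ell\ge1}\operatorname{dist}(\ell/\alpha,\mathbb Z)=\begin{cases}\lfloor N/2\rfloor/N&\text{if }\alpha=N/D\text{ in lowest terms},\\ 1/2&\text{if }\alpha\text{ is irrational}.\end{cases}$$
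Thus $p_*(1)=0$, whereas $p_*(\alpha)\ge1/3$ for every $\alpha>1$.

**Theorem 3.1.** *Let $M$ be a conical model of dimension $n\ge2$ and slope $\alpha>1$. Let $0<\sigma<p_*(\alpha)$ if $n=2$, and $0<\sigma<1/2$ if $n\ge3$. There is an infinite-dimensional vector space $\mathcal U$ of bounded smooth functions, each with mean zero on every sphere centered at $o$, such that*
$$R_{(1+u)P_\sigma}=R_{P_\sigma}\qquad\text{for all }u\in\mathcal U\text{ with }\sup|u|<1.$$

Together with Koltchinskii's theorem, this gives the following rigidity statement.

**Corollary 3.2.** *On a conical model, spatial ranks characterize all probability measures if and only if the model is Euclidean.*

The distributions in Theorem 3.1 have smooth positive densities. Normalizing the positive and negative parts of $uP_\sigma$, for $u\ne0$, also gives two *mutually singular* distributions with the same rank function.

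Distributions with the same rank function have the same depth and the same Fréchet medians. They also have the same quantiles under any definition that minimizes $h_P+b$ for functions $b$ not depending on $P$, such as multiples of Busemann functions.

The theorem also bears on testing. Theorem 7.1 of Konen and Paindaveine (2023) detects every departure from rotational symmetry through their spherical rank function. The intrinsic analog is false on each nonflat conical model: for $u\ne0$, the law $(1+u)P_\sigma$ is not rotationally symmetric, but its rank function is.

The mechanism is as follows. At large scales, and within a fixed spherical harmonic, the operator in (2.2) is a Mellin convolution, and symmetry of the distance pairs the tail exponents $\sigma$ and $1-\sigma$. Curvature creates zeros of the Mellin symbol between these exponents, and such a zero forces a null vector. That zeros of a limiting symbol govern solvability in weighted spaces is a classical principle; see Lockhart and McOwen (1985) for differential operators. We prove the version needed here.

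## 4. The critical moment on surfaces.

The first result needs no symmetry and no lower bound on the curvature.

**Theorem 4.1.** *Let $M$ be any Hadamard surface. If $P$ and $Q$ have finite moments of order $1/2$ and $R_P=R_Q$, then $P=Q$. The order $1/2$ cannot be lowered, even on the single surface $(\mathbb R^2,(1+|x|^2)|dx|^2)$.*

Half a moment is what makes the kernel $G$ doubly integrable, as observed by Sejdinovic et al. (2013). Crofton's formula then reduces the problem to a Cramér–Wold theorem for geodesic half-planes, as in Lyons (2014). We prove that theorem for arbitrary finite measures by a two-point identity. The identity is an integrated relative of the energy identities of geodesic tomography (Mukhometov (1977), Guillemin and Kazhdan (1980)). Lehtonen, Railo and Salo (2018) apply those identities on Hadamard manifolds under smoothness, decay and curvature assumptions, none of which is available here.

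For rotationally symmetric surfaces, the critical order can be computed.

**Theorem 4.2.** *Let $M$ be a two-dimensional model of slope $\alpha$.*

(i) *If $\alpha=1$ or $\alpha=\infty$, spatial ranks characterize all probability measures.*

(ii) *If $\alpha<\infty$ and $p>p_*(\alpha)$, two probability measures with finite moments of order $p$ and the same rank function are equal.*

(iii) *If $M$ is conical and $0\le p<p_*(\alpha)$, there are distinct probability measures with finite moments of order $p$ and the same rank function.*

The moment-free theorem thus holds in the Euclidean plane and in the hyperbolic plane, yet fails on every nonflat conical model. Along the analytic family (2.3), the critical moment is discontinuous at each rational $\alpha$ with odd numerator.

## 5. Final comments.

Transporting the data to $\mathbb R^n$ by a fixed chart, in the manner of Konen and Paindaveine (2023), preserves the moment-free characterization. Our results show that this can be a real advantage over the intrinsic construction even when the manifold has no cut points.

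Several questions are not settled here. Theorem 3.1 uses rotational symmetry. We do not claim that half a moment suffices when $n\ge3$. Theorem 4.2 leaves open the endpoint $p=p_*(\alpha)$ when $0<p_*(\alpha)<1/2$. Finally, the quantiles of Shin and Oh (2026) use a directional term that depends on the data, so our counterexamples apply only to their medians.

## SUPPLEMENT: PROOFS

### S.1. The distance kernel of a model.

In a model, $G(x,y)$ depends only on $\rho=\rho(x)$, $\rho'=\rho(y)$ and the angle $\theta\in[0,\pi]$ at $o$. For a continuous function $w$ on $[0,\pi]$, put
$$k_w(\rho,\rho')=\int_0^\pi G\,w\,d\theta,\qquad W(\theta)=\int_0^\theta w,\qquad\Omega(\theta)=\int_0^\theta W.$$
When $\alpha<\infty$, define $k_w^\infty$ in the same way from
$$G^\infty=\alpha^{-1}\Big\{\rho+\rho'-\sqrt{\rho^2+\rho'^2-2\rho\rho'\cos(\alpha\theta\wedge\pi)}\Big\}.$$
This is the kernel of the cone with constant profile $a\equiv\alpha$.

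**Lemma S.1.** *For $\rho>\rho'>0$,*
$$k_w(\rho,\rho')=-\rho'\int_{-\pi/2}^{\pi/2}\Omega(\vartheta)\sin\beta\,d\beta,\tag{S.1}$$
*where*
$$\vartheta=\int_\beta^\gamma\frac{d\psi}{a(\rho'\cos\beta/\cos\psi)},\qquad\gamma=\arccos\frac{\rho'\cos\beta}{\rho}.$$
*If $\alpha<\infty$, then $k_w-k_w^\infty=o(\rho\wedge\rho')$ uniformly as $\rho\wedge\rho'\to\infty$.*

*Proof.* Let $\psi$ be the signed angle between a geodesic and the sphere about $o$ that it is crossing, counted positively outward. By Clairaut's relation, $L=\rho\cos\psi$ is constant along the geodesic. Since $\dot\rho=a\sin\psi$ and $\dot\theta=\cos\psi/\rho$, we get $d\theta=d\psi/a(L/\cos\psi)$. The geodesic leaving $y$ at angle $\beta$ therefore has $L=\rho'\cos\beta$, and reaches the level $\rho$ after sweeping the angle $\vartheta$.

By uniqueness of geodesics, $\vartheta$ increases from $0$ to $\pi$ as $\beta$ decreases from $\pi/2$ to $-\pi/2$. The first variation formula gives $\partial_\theta G=-L$, and $G=0$ at $\theta=\pi$. Two integrations by parts give
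$$k_w=\int LW\,d\theta=-\int\Omega\,dL,$$
which is (S.1).

The same computation applies to the cone, with $\vartheta=(\gamma-\beta)/\alpha$. The last claim follows by dominated convergence from
$$|\vartheta-(\gamma-\beta)/\alpha|\le\pi\{1/a(\rho'\cos\beta)-1/\alpha\}.\qquad\square$$

Let $C_\ell$ be the zonal polynomial of degree $\ell$ on $\mathcal S^{n-1}$, with $C_\ell(1)=1$. Put $w_\ell(\theta)=|\mathcal S^{n-2}|\,C_\ell(\cos\theta)\sin^{n-2}\theta$, and write $k_\ell,k_\ell^\infty$ for the corresponding kernels. By the Funk–Hecke formula, every spherical harmonic $Y$ of degree $\ell$ satisfies
$$\int G\,Y(\omega')\,d\omega'=k_\ell(\rho,\rho')Y(\omega).$$

For $n=2$ we have $w_\ell=2\cos\ell\theta$. Define
$$\Theta(\rho,L)=\int_0^{\arccos(L/\rho)}\frac{d\psi}{a(L/\cos\psi)},\qquad S_\ell(\rho,L)=\frac{\sin\{\ell\,\Theta(\rho,L)\}}{\ell}$$
for $L<\rho$, with $S_0=\Theta$ and with $S_\ell=0$ for $L\ge\rho$. Pairing $\beta$ with $-\beta$ in (S.1) gives
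$$k_\ell(\rho,\rho')=4\int_0^\infty S_\ell(\rho,L)S_\ell(\rho',L)\,dL.\tag{S.2}$$

We shall use Cauchy's beta integral: for $\mu\ge0$ and $\operatorname{Re}z>-1$,
$$c_\mu(z):=\int_0^{\pi/2}\cos(\mu\psi)\cos^z\psi\,d\psi=\frac{\pi\,\Gamma(z+1)}{2^{z+1}\,\Gamma(1+\frac{z+\mu}2)\,\Gamma(1+\frac{z-\mu}2)}.\tag{S.3}$$
The zeros of $c_\mu$ in this half-plane are exactly the points $\mu-2j$, $j\ge1$, that lie in it. This formula and Mehler's formula below can be found in Erdélyi et al. (1953), Chapters I and III.

For $0<\operatorname{Re}s<1$, define the Mellin symbol
$$m_\ell(s)=\int_0^\infty k_\ell^\infty(1,\rho')\,\rho'^{-s-1}\,d\rho'.$$
It is holomorphic. Symmetry and homogeneity of $k_\ell^\infty$ give $m_\ell(s)=m_\ell(1-s)$, so $m_\ell$ is real on the line $\operatorname{Re}s=1/2$.

**Lemma S.2.** *Let $1<\alpha<\infty$. No $m_\ell$ vanishes identically. If $\sigma$ is as in Theorem 3.1, then for infinitely many $\ell$ the function $m_\ell$ has a zero with $\sigma<\operatorname{Re}s<1-\sigma$.*

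*Proof.* On the cone, for $\theta<\pi/\alpha$, $\rho=1$ and $\rho'=e^z$, we have $L=e^{z/2}\sin(\alpha\theta)/\sqrt{2\cosh z-2\cos\alpha\theta}$. Hence $k_\ell^\infty=\int LW\,d\theta$ yields
$$m_\ell(\tfrac12+i\tau)=\int_0^{\pi/\alpha}F_\tau(\alpha\theta)\sin(\alpha\theta)W(\theta)\,d\theta,\tag{S.4}$$
where, by Mehler's formula for conical functions,
$$F_\tau(x):=\int_{\mathbb R}\frac{\cos(\tau z)\,dz}{\sqrt{2\cosh z-2\cos x}}=\frac2{\cosh\pi\tau}\int_0^{\pi-x}\frac{\cosh(\tau u)\,du}{\sqrt{2\cos u+2\cos x}}.$$
It follows that $\cosh(\pi\tau)\,m_\ell(\frac12+i\tau)=\int_0^\pi\cosh(\tau u)V(u)\,du$, with
$$V(u)=\frac2\alpha\int_0^{\pi-u}\frac{W(x/\alpha)\sin x}{\sqrt{2\cos u+2\cos x}}\,dx.$$
The function $V$ is bounded. It is positive on an interval $(\pi-\varepsilon,\pi)$, because $W>0$ just to the right of $0$. Therefore
$$m_\ell(\tfrac12+i\tau)>0\quad\text{for large }\tau,\tag{S.5}$$
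which proves the first claim.

*The case $n=2$.* Put $\mu=\ell/\alpha$. An integration by parts gives $\int_0^1\sin(\mu\arccos x)\,x^{s-1}dx=\mu c_\mu(s)/s$. By (S.2),
$$m_\ell(s)=\frac{4\,c_\mu(s)\,c_\mu(1-s)}{\alpha^2s(1-s)}.$$
The limit points of the sequence $(\ell/\alpha)_{\ell\ge1}$ in $\mathbb R/2\mathbb Z$ form a closed subgroup containing every term of the sequence. As $\sigma<p_*(\alpha)$, this subgroup contains a point at distance more than $\sigma$ from the integers. Being symmetric, it meets $(\sigma,1-\sigma)$. For infinitely many $\ell$, we thus have $\mu=2j+s$ with $j\ge1$ and $\sigma<s<1-\sigma$. Then $c_\mu(s)=0$.

*The case $n\ge3$.* By (S.5), it suffices to show that $m_\ell(1/2)<0$ for infinitely many $\ell$. By (S.4), $m_\ell(1/2)=\int_0^\pi\Psi w_\ell\,d\theta$, where
$$\Psi(\theta)=\int_{\theta\wedge(\pi/\alpha)}^{\pi/\alpha}F_0(\alpha x)\sin(\alpha x)\,dx.$$
Up to positive factors, these numbers are the coefficients of the zonal function $\Psi$ on $\mathcal S^{n-1}$.

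The function $F_0$ is smooth and positive on $(0,\pi]$. Near zero, $F_0=O(|\log x|)$, $F_0'=O(1/x)$ and $F_0''=O(1/x^2)$. The third derivatives of $\Psi$ on the sphere are therefore $O(|\log\theta|/\theta)$ near the pole. Locally there, $\Psi\in W^{3,q}$ for every $1\le q<n-1$. Since $n-1\ge2$, Sobolev embedding gives $\Psi\in H^{5/2}$ near the pole. On the other hand, $\Psi''$ has a jump of size $\alpha F_0(\pi)$ across the hypersurface $\theta=\pi/\alpha<\pi$. Thus $\Psi\notin H^{5/2}(\mathcal S^{n-1})$.

We conclude with an argument of Wiener (see Shapiro (1975)). Suppose that only finitely many coefficients of $\Psi$ are negative. Adding a polynomial in $\cos\theta$ gives a function $\Psi_1$ with nonnegative coefficients. Let $\zeta$ be a smooth zonal function with mean one, nonnegative coefficients and support in $\{\theta<\pi/(2\alpha)\}$; the self-convolution of a small bump will do.

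Products of zonal polynomials have nonnegative coefficients, by Schur's product theorem. So the coefficients of $\zeta\Psi_1=\Psi_1+(\zeta-1)\Psi_1$ dominate those of $\Psi_1$. Since $\zeta\Psi_1\in H^{5/2}$, we get $\Psi_1\in H^{5/2}$, a contradiction. $\square$

### S.2. Proof of Theorem 3.1.

Let $M$ be a conical model. Fix $\ell\ge1$ and a real spherical harmonic $Y$ of degree $\ell$ and unit norm. Choose smooth radial functions $t,\tilde r$ and a smooth rotation-invariant metric $\hat g$ on $M$ such that, on $\{\rho\ge1\}$,
$$t=\log\rho,\qquad\tilde r=d(o,\cdot),\qquad\hat g=dt^2+d\omega^2.$$

In this section, integrals are taken with respect to the volume $\hat V$ of $\hat g$. We write $H^q$ for the closed subspace of the Sobolev space of $(M,\hat g)$ formed by the elements $f(\rho)Y(\omega)$, and $L^2=H^0$. The projection onto this subspace commutes with the Laplacian, so it is bounded in every Sobolev norm. For $0<\sigma<1$, put
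$$\mathcal Gf(x)=\int\{\tilde r(x)+\tilde r(y)-d(x,y)\}f(y)\,d\hat V(y),\qquad T_\sigma=e^{(\sigma-1)t}\,\mathcal G\,e^{-\sigma t}.$$
By (2.1), the kernel of $T_\sigma$ is $O(e^{-\eta|t-t'|})$, where $t'=t(y)$ and $\eta=\sigma\wedge(1-\sigma)$. The transpose of $T_\sigma$ is $T_{1-\sigma}$. Call an operator *smoothing* if it is bounded from $H^q$ to $H^{q'}$ for all $q,q'$.

**Lemma S.3.** *For every $q$, the operator $T_\sigma:H^q\to H^{q+n+1}$ is bounded. There are an operator $B$, bounded from $H^{q+n+1}$ to $H^q$ for every $q$, and a smoothing operator $J$ such that*
$$I=BT_\sigma+J.\tag{S.6}$$

*Proof.* Let $\zeta(x,y)$ be a smooth rotation-invariant cutoff, equal to one near the diagonal and supported in a thin $\hat g$-neighborhood of it. For $\rho,\rho'\ge1$, take it of the form $\zeta_1(t-t')\zeta_2(\theta)$. Here $\zeta_2=1$ on $[0,\theta_0]$, and $\zeta_1$ is supported in $[-\varepsilon,\varepsilon]$ with $\varepsilon$ small compared with $\theta_0^2$. Write $T_\sigma=E+E'$ by multiplying the kernel by $\zeta$ and by $1-\zeta$.

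*Near the diagonal.* On $\{|t-b|\le1\}$, the metric of $M$ multiplied by $e^{-2b}$ is $e^{2(t-b)}(a^{-2}dt^2+d\omega^2)$. For $b\ge1$, these metrics are uniformly positive and have uniformly bounded derivatives. In $\hat g$-charts of fixed size, the kernel of $E$ is therefore a smooth function minus
$$\zeta(x,y)\Big\{\sum_{i,j} g_{ij}(x,y)(x-y)^i(x-y)^j\Big\}^{1/2},$$
where $(g_{ij})$ is uniformly positive and all the smooth functions involved have uniformly bounded derivatives.

Away from the origin, the Fourier transform of $-|x|$ is a positive multiple of $|\xi|^{-n-1}$. Thus $E$ is a uniformly elliptic pseudodifferential operator of order $-n-1$, with uniform symbol bounds and with kernel supported at bounded distance from the diagonal. On a manifold of bounded geometry, such an operator gains $n+1$ derivatives on every Sobolev space, and it has a parametrix of order $n+1$ modulo smoothing operators (Kordyukov (1991), Shubin (1992)).

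It remains to show that $E'$ is smoothing on our subspace. By Schur's test and integration by parts, it suffices to represent $E'$ there by a kernel whose derivatives are all $O(e^{-\eta|t-t'|})$. Radial cutoffs reduce this to three regions. The region $\rho,\rho'\le5$ is immediate, since $d$ is smooth off the diagonal.

*One point near $o$.* By symmetry, assume $\rho\le2$ and $\rho'\ge4$. The geodesic leaving $x$ in the unit direction $v$ crosses $\{\rho=3\}$ transversally, at an angular position $\omega_3$ and with angular momentum $\xi\in T_{\omega_3}\mathcal S^{n-1}$, where $|\xi|\le2$. Both depend smoothly on $(x,v)$. At the level $\rho'$, its angular position is
$$\omega'=\exp_{\omega_3}\Big(\xi\int_3^{\rho'}\frac{dz}{a(z)\,z\sqrt{z^2-|\xi|^2}}\Big).$$
This function of $(x,v,t')$ has bounded derivatives of all orders.

The map $v\mapsto\omega'$ is bijective. Rauch's comparison theorem gives
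$$\rho'|\delta\omega'|\ge d(x,y)|\delta v|\ge\rho'|\delta v|/(2\alpha).$$
Hence $v$, as a function of $(x,t',\omega')$, also has bounded derivatives of all orders. Since $\nabla_xd(x,y)=-v$, so does $d(x,y)-d(o,y)$. This is the required estimate.

*Both points in $\{\rho\ge1\}$.* Apart from the weights, $E'$ acts through the radial kernel $(1-\zeta_1)k_\ell+\zeta_1k_{(1-\zeta_2)w_\ell}$. We show that its derivatives in $(t,t')$ are all $O(\rho\wedge\rho')$.

Put $b_0(t)=1/a(e^t)$, and let
$$I_j=\int_\beta^\gamma b_0^{(j)}(t'+\log\cos\beta-\log\cos\psi)\,d\psi,$$
so that $I_0=\vartheta$. These integrals are bounded, and
$$\partial_tI_j=b_0^{(j)}(t)\,\partial_t\gamma,\qquad\partial_{t'}I_j=I_{j+1}+b_0^{(j)}(t)\,\partial_{t'}\gamma.$$
All derivatives of $\vartheta$ in $(t,t')$ are thus bounded wherever $e^{t'-t}\cos\beta$ stays away from one. By (S.1) and symmetry, this handles $(1-\zeta_1)k_\ell$.

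For the other term, $\Omega$ vanishes on $[0,\theta_0]$ and $|t-t'|\le\varepsilon$. Let $\gamma_0=\arccos(e^{-\varepsilon})$, which we may assume is less than $\theta_0/8$. A geodesic along which $\rho$ is monotone between the two levels sweeps an angle of at most $\gamma_0$. One that starts inward and has a turning point sweeps at most $2|\beta|+\gamma_0$. Only geodesics of the second kind with $\beta\le-\theta_0/4$ contribute. The proof of (S.1) then gives the same formula, for either sign of $t-t'$, with the integral restricted to $[-\pi/2,-\theta_0/4]$. On this interval $e^{t'-t}\cos\beta$ stays away from one. $\square$

**Lemma S.4.** *Suppose that $m_\ell$ has no zero on $\operatorname{Re}s=\sigma$ and that $T_\sigma$ is injective on $L^2$. Then $\|f\|_{L^2}\lesssim\|T_\sigma f\|_{H^{n+1}}$.*

*Proof.* Otherwise there are unit vectors $f_j\in L^2$ with $T_\sigma f_j\to0$ in $H^{n+1}$. By injectivity, they converge weakly to zero. By (S.6), $f_j-Jf_j\to0$ in $L^2$. The sequence $Jf_j$ is bounded in $H^1$, so it tends to zero in $L^2$ on compact sets.

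Cutting it off, we obtain functions $g_j(t)Y$, supported in $\{t\ge b_j\}$ with $b_j\to\infty$, such that
$$\sup_j\|g_j\|_{H^1(\mathbb R)}<\infty,\qquad\|g_j\|_{L^2(\mathbb R)}\to1,\qquad\|T_\sigma(g_jY)\|_{L^2}\to0.$$

Let $C$ be the convolution operator on $\mathbb R$ with kernel $e^{(\sigma-1)t}k_\ell^\infty(e^t,e^{t'})e^{-\sigma t'}$. On $\{t,t'\ge b_j/2\}$, the radial kernels of $C$ and $T_\sigma$ differ by $o(1)e^{-\eta|t-t'|}$, by Lemma S.1. On $\{t<b_j/2\}$, the $L^2$ norm of $Cg_j$ tends to zero by exponential decay of the kernel. Thus $Cg_j\to0$ in $L^2(\mathbb R)$.

The Fourier multiplier of $C$ is $m_\ell(\sigma+i\tau)$, which is continuous and never zero. So $\hat g_j\to0$ in $L^2$ on bounded intervals. With the $H^1$ bound, this gives $g_j\to0$ in $L^2$, a contradiction. $\square$

**Proposition S.5.** *Let $0<\sigma<1/2$. Suppose that $m_\ell$ has no zero on $\operatorname{Re}s=\sigma$, and has a zero $s_0$ with $\sigma<\operatorname{Re}s_0<1-\sigma$. Then $T_\sigma$ has a nonzero, real, bounded and smooth null vector in $L^2$.*

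*Proof.* By (S.6), a null vector in any $H^q$ belongs to all of them, so it is smooth and bounded. The integral kernel is real. It is therefore enough to rule out that $T_\sigma$ is injective on $L^2$.

Suppose that it is. Then $T_{1-\sigma}$ is injective too, since $T_{1-\sigma}f=0$ implies $T_\sigma(e^{(2\sigma-1)t}f)=0$. By Lemma S.4 and the symmetry of $m_\ell$, both operators are bounded below from $L^2$ to $H^{n+1}$. The annihilator of the range of $T_{1-\sigma}$ is the null space of $T_\sigma$ in $H^{-n-1}$, which is trivial. Hence $T_{1-\sigma}$ is onto.

Put $\sigma_0=\operatorname{Re}s_0$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi(t)e^{-s_0t}dt=1$, and set $\psi_b=\psi(t-b)Y$ for large $b$. There is $v_b$ with $\mathcal Gv_b=\psi_b$ and $e^{(1-\sigma)t}v_b\in L^2$. The two lower bounds give
$$\|e^{\sigma(t-b)}v_b\|_{L^2}+\|e^{(1-\sigma)(t-b)}v_b\|_{L^2}\lesssim e^{-b}.$$
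Since $\sigma<1-\sigma_0<1-\sigma$, there is $\delta>0$ such that
$$\|e^{(1-\sigma_0)t+\delta|t-b|}v_b\|_{L^2}\lesssim e^{-\sigma_0b}.\tag{S.7}$$

Now take $f=e^{-s_0t}Y$ on $\{\rho\ge1\}$, and $f=0$ elsewhere. The function $\epsilon=e^{(\sigma_0-1)t}\mathcal Gf$ is bounded. It tends to zero at infinity, by Lemma S.1, dominated convergence and $m_\ell(s_0)=0$. Fubini's theorem, justified by (2.1) and (S.7), gives
$$e^{-\sigma_0b}=\Big|\int\psi_bf\Big|=\Big|\int v_b\,\mathcal Gf\Big|\lesssim e^{-\sigma_0b}\,\|e^{-\delta|t-b|}\epsilon\|_{L^2}.$$
The last norm tends to zero as $b\to\infty$, a contradiction. $\square$

*Proof of Theorem 3.1.* The functions $m_\ell$ have countably many zeros in all. Choose $\sigma'>\sigma$, still in the range allowed by the theorem, such that none of these zeros has real part $\sigma'$. Lemma S.2 and Proposition S.5 give, for infinitely many $\ell\ge1$, a nonzero real smooth function $f_\ell$ of angular degree $\ell$ with $|f_\ell|\lesssim e^{-\sigma't}$ and $\mathcal Gf_\ell=0$.

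The finite measure $\nu_\ell=f_\ell\hat V$ has total mass zero, and
$$\int\{d(x,y)-d(o,y)\}\,d\nu_\ell(y)=\mathcal Gf_\ell(o)-\mathcal Gf_\ell(x)=0.$$
The density of $P_\sigma$ with respect to $\hat V$ is smooth, radial and comparable to $e^{-\sigma t}$. Thus $u_\ell=d\nu_\ell/dP_\sigma$ is smooth and bounded, with mean zero on spheres. These functions have different angular degrees, so they are linearly independent. Their span is the required space $\mathcal U$. $\square$

### S.3. Proof of Theorem 4.1.

Let $M$ be a Hadamard surface, with curvature $K\le0$ and area element $dA$. We use Santaló's formula (Santaló (1976)). If a unit vector is reached at time $u$ by the geodesic that leaves a fixed curve at arclength $s$ and angle $\psi$, the Liouville volume element is $|\sin\psi|\,ds\,d\psi\,du$. In particular, $|\sin\psi|\,ds\,d\psi$ defines a measure $\lambda$ on complete geodesics. We normalize it so that the geodesics separating $x$ from $y$ have measure $d(x,y)$. A *half-plane* is an open side of a complete geodesic.

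**Proposition S.6.** *Let $\nu$ be a finite signed measure on $M$ with $\nu(M)=0$. If $\nu$ gives mass zero to a side of $\lambda$-almost every geodesic, then $\nu=0$.*

*Proof.* Let $\kappa_y=\operatorname{div}e_y>0$ be the curvature of the circles centered at $y$. It satisfies the Riccati equation $e_y(\kappa_y)=-\kappa_y^2-K$, and $\kappa_y\sim1/d(\cdot,y)$ near $y$. Hence, in the sense of distributions,
$$\operatorname{div}(\kappa_ye_y)=2\pi\delta_y-K.\tag{S.8}$$
Riccati comparison on the last unit of length of the geodesic from $y$ to $x$ gives
$$\kappa_y(x)\lesssim1+1/d(x,y)\tag{S.9}$$
for $x$ in any fixed compact set, uniformly in $y$. So $X=\int\kappa_ye_y\,d\nu(y)$ is locally integrable, and $\operatorname{div}X=2\pi\nu$. We shall prove that $X=0$.

*Step 1: consequences of the hypothesis.* Almost every geodesic is $|\nu|$-null, so both of its sides have $\nu$-mass zero. Let $\nu_x$ be the image of $\nu$ under $y\mapsto e_y(x)$. For almost every $x$, this measure on the unit circle has total mass zero and vanishes on almost every half-circle. Its odd Fourier coefficients therefore vanish, so it is antipodally symmetric. In particular, $\int e_y\,d\nu(y)=0$ almost everywhere. Taking the divergence gives
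$$\int\kappa_y\,d\nu(y)=0\quad\text{almost everywhere}.\tag{S.10}$$

The measure $\nu$ has no atoms. Indeed, all but countably many geodesics through a point $y_0$ carry no $|\nu|$-mass outside $y_0$. For almost every $x$, the measure $\nu_x$ then has mass $\nu(\{y_0\})$ at $e_{y_0}(x)$ and mass zero at the opposite vector.

*Step 2: an angle estimate.* Fix $y\ne z$. Let $\Gamma$ be the complete geodesic through them, and let $\theta(x)\in[0,\pi]$ be the angle between $e_y(x)$ and $e_z(x)$. Writing $B_R$ for the ball of radius $R$ about $o$, we claim that
$$\int_{B_R}\theta\,dA\lesssim R\,\{R\wedge d(y,z)\},\tag{S.11}$$
with an absolute constant.

The left side is the Liouville volume of the unit vectors over $B_R$ whose rays meet $[y,z]$. Chords of $B_R$ have length at most $2R$. By Santaló's formula, the left side is thus at most $2R\int_{[y,z]}j(s)\,ds$, where $j(s)\le4$ is the integral of $|\sin\psi|$ over the directions at $\Gamma(s)$ whose rays meet $B_R$. This gives the bound $8R\,d(y,z)$.

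For the other bound, measure $s$ from the point of $\Gamma$ nearest to $o$. Put $b=d(o,\Gamma)$ and $D=d(o,\Gamma(s))$. Exponential maps do not decrease distances, which gives three facts:

- $D^2\ge b^2+s^2$;
- the angle $\psi_o$ between $\Gamma$ and the direction of $o$ satisfies $|\sin\psi_o|\le b/D$;
- if $D>2R$, the directions meeting $B_R$ lie within $\arcsin(R/D)$ of the direction of $o$.

Therefore $j(s)\lesssim(1\wedge R^2/s^2)+Rb/(b^2+s^2)$. Its integral over $\mathbb R$ is $O(R)$, which proves (S.11).

*Step 3: a flux estimate.* The Hessian of $d(\cdot,y)$ is $\kappa_y$ times the projection onto $e_y^\perp$. Differentiating $\cos\theta=\langle e_y,e_z\rangle$ gives, off $\Gamma$,
$$e_y(\theta)=-\kappa_z\sin\theta,\qquad e_z(\theta)=-\kappa_y\sin\theta.\tag{S.12}$$
Write $\mathsf s=\sin(\theta/2)$ and $\mathsf c=\cos(\theta/2)$, and put
$$q=-2\log\mathsf c\ge0,\qquad F=6\,\mathsf s\,\mathsf c^{-1/2}-\mathsf s^2,\qquad Z=F(\theta)(e_y+e_z).$$
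By (S.12), off $\Gamma$,
$$\operatorname{div}Z=(F-F'\sin\theta)(\kappa_y+\kappa_z)=(3\mathsf s^3\mathsf c^{-1/2}+\mathsf s^2-2\mathsf s^4)(\kappa_y+\kappa_z).$$
The first factor is at least $\mathsf s^2+\mathsf s^3\mathsf c^{-1/2}\gtrsim q$. Also $\|Z\|\lesssim\mathsf s\,\mathsf c^{1/2}\lesssim\theta$, and $Z$ tends to zero at each point of $\Gamma\setminus\{y,z\}$. So $\Gamma$ contributes no boundary term in the divergence theorem.

Let $\chi_R$ be the radial cutoff that equals one on $B_R$, vanishes outside $B_{2R}$ and is linear in between. Using (S.11),
$$\int\|\nabla\chi_R\|\,q\kappa_y\,dA\lesssim\frac1R\int\chi_{2R}\operatorname{div}Z\,dA\lesssim\frac1{R^2}\int_{B_{4R}}\theta\,dA\lesssim1\wedge\frac{d(y,z)}R.\tag{S.13}$$

*Step 4: a two-point identity.* For $\varepsilon>0$, let $q_\varepsilon=\log\{(2+\varepsilon)/(1+\cos\theta+\varepsilon)\}$. By (S.8) and (S.12), off $\{y,z\}$,
$$\operatorname{div}(q_\varepsilon\kappa_ye_y)=-\kappa_y\kappa_z\frac{\sin^2\theta}{1+\cos\theta+\varepsilon}-Kq_\varepsilon.$$
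The flux of this field through a small circle about $y$ tends to $\int_0^{2\pi}q_\varepsilon\,d\theta$, and its flux about $z$ tends to zero. Integrate against $\chi_R$ and let $\varepsilon\downarrow0$, using monotone convergence and (S.13). We obtain
$$\int\chi_R\{\kappa_y\kappa_z(1-\cos\theta)+Kq\}\,dA=4\pi(\log2)\chi_R(y)+\int q\kappa_y\langle\nabla\chi_R,e_y\rangle\,dA.\tag{S.14}$$

For fixed $R$, each of the two terms on the left is bounded uniformly in $y,z$. To see this, put $r_1=d(x,y)$, $r_2=d(x,z)$ and $D=d(y,z)$. Triangle comparison gives $2r_1r_2(1-\cos\theta)\le D^2$. Where $r_1\le r_2$, we have $r_2\ge D/2$, so (S.9) yields
$$\kappa_y\kappa_z(1-\cos\theta)\lesssim1+\frac1{r_1}+\Big(\frac1{r_1D}\wedge\frac{D^2}{r_1^4}\Big).$$
The part of $B_{2R}$ where $r_1\le u$ has area $O(u^2)$, uniformly in $y$. The right side therefore has a uniformly bounded integral over $B_{2R}$. The region $r_2\le r_1$ is symmetric. The bound on $\int\chi_R|K|q\,dA$ now follows from (S.13) and (S.14), since $Kq$ has constant sign.

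*Step 5: conclusion.* The diagonal is $|\nu|\otimes|\nu|$-null, by Step 1. By Step 4, we may integrate (S.14) against $\nu\otimes\nu$ and apply Fubini's theorem. The term $\chi_R(y)$ disappears because $\nu(M)=0$. The last term tends to zero as $R\to\infty$, by (S.13) and dominated convergence. With (S.10), we get
$$\lim_{R\to\infty}\int\chi_R\Big\{\|X\|^2+|K|\iint q\,d\nu\,d\nu\Big\}dA=0.\tag{S.15}$$

For $1/2<r<1$, the functions $\log4-\log(1+2r\cos\theta+r^2)$ lie between $0$ and $q+\log2$, and they tend to $q$ as $r\uparrow1$. Their Fourier series show that, for almost every $x$ with $K(x)\ne0$,
$$\iint q\,d\nu\,d\nu=\lim_{r\uparrow1}2\sum_{j\ge1}\frac{(-r)^j}j|\hat\nu_x(j)|^2.$$
This is nonnegative, since the odd coefficients vanish. Hence (S.15) forces $X=0$, and $\nu=0$. $\square$

*Proof of Theorem 4.1.* For a geodesic $\gamma$ that misses $o$, let $H_\gamma$ be the side not containing $o$. The normalization of $\lambda$ gives $G(x,y)=2\lambda\{\gamma:x,y\in H_\gamma\}$.

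Put $\nu=P-Q$. Since $G(x,y)\le2\sqrt{d(o,x)d(o,y)}$, the kernel $G$ is $|\nu|\otimes|\nu|$-integrable. By (2.2),
$$0=\iint G\,d\nu\,d\nu=2\int\nu(H_\gamma)^2\,d\lambda(\gamma).$$
Proposition S.6 gives $P=Q$. Sharpness follows from Theorem 3.1 applied to (2.3) with $\alpha=2$, because $p_*(2)=1/2$. $\square$

### S.4. Proof of Theorem 4.2.

Part (iii) follows from Theorem 3.1. The case $\alpha=1$ is Koltchinskii's theorem, and the case $p\ge1/2$ follows from Theorem 4.1. Two cases remain:

- $\alpha=\infty$, where we put $p=0$;
- $1<\alpha<\infty$ and $p_*(\alpha)<p<1/2$.

In both, $\nu=P-Q$ satisfies $|\nu|(\{\rho>L\})\lesssim L^{-p}$ for $L\ge1$.

Use polar coordinates $(\rho,\omega)$, with $\omega\in\mathbb R/2\pi\mathbb Z$. The half-planes whose closure misses $o$ are
$$H_{L,\omega_0}=\{\rho>L,\ |\omega-\omega_0|<\Theta(\rho,L)\}.$$
Fix $\ell\ge0$. Up to a constant factor, the $\ell$th Fourier coefficient of $\omega_0\mapsto\nu(H_{L,\omega_0})$ is
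$$A(L)=\int S_\ell(\rho,L)e^{-i\ell\omega}\,d\nu(\rho,\omega).$$
This function is bounded, and it is $O(L^{-p})$ at infinity. By Proposition S.6, it suffices to prove that $A=0$ almost everywhere.

From (2.2) and (S.2),
$$\int_0^\rho S_\ell(\rho,L)A(L)\,dL=0\quad\text{for all }\rho.\tag{S.16}$$
We shall deduce that
$$\int_1^\infty|A(L)|L^{-p}\,dL<\infty.\tag{S.17}$$
Since $|S_\ell|\le\pi/2$, Fubini's theorem then allows us to integrate (S.16) against $e^{i\ell\omega}d\nu$. This gives $\int|A|^2dL=0$, as required.

*Reduction to an equation of the second kind.* Differentiating (S.16) gives, for almost every $\rho$,
$$\int_0^\rho\frac{\cos\{\ell\,\Theta(\rho,L)\}}{\sqrt{\rho^2-L^2}}\,LA(L)\,dL=0.\tag{S.18}$$
Following Abel, multiply by $\rho/\sqrt{R^2-\rho^2}$ and integrate over $(0,R)$. Substituting $\rho^2=L^2+(R^2-L^2)\sin^2z$ yields
$$\int_0^R\mathcal K(R,L)\,LA(L)\,dL=0,\qquad\mathcal K(R,L)=\int_0^{\pi/2}\cos\{\ell\,\Theta(\rho,L)\}\,dz,$$
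where $\mathcal K(L,L)=\pi/2$.

Let $\gamma=\arccos(L/\rho)$, so that $\tan\gamma=\sqrt{R^2/L^2-1}\,\sin z$. Then
$$\partial_R\mathcal K=-\frac{\ell R}{R^2-L^2}\int_0^{\pi/2}\frac{\sin(\ell\Theta)\sin\gamma\cos\gamma}{a(\rho)}\,dz.$$
For $R\le2L$, use $\Theta\le\gamma\le\tan\gamma$. For $R\ge2L$, use $\cos\gamma\le(\tan\gamma)^{-1/2}$. In both ranges,
$$|\partial_R\mathcal K|\lesssim L^{1/2}R^{-3/2}.$$

We may therefore differentiate in $R$. With $B(t)=A(e^t)$, we obtain, for almost every $t$,
$$B(t)+\int_0^\infty N(t,u)B(t-u)\,du=0.\tag{S.19}$$
Here $N(t,u)=2L^2\partial_R\mathcal K/(\pi R)$, evaluated at $R=e^t$ and $L=e^{t-u}$, so that $|N(t,u)|\lesssim e^{-5u/2}$. As $t\to\infty$, the kernel $N(t,u)$ converges to the kernel $N_\infty(u)$ of the constant profile $\alpha$. If $\alpha=\infty$, then $N_\infty=0$.

*The limiting symbol.* Put $\mu=\ell/\alpha$, with $\mu=0$ if $\alpha=\infty$. For the constant profile and the input $A(L)=L^{-s}$, with $\operatorname{Re}s<2$, the left side of (S.18) equals $c_\mu(1-s)\rho^{1-s}$. The operations leading from (S.18) to (S.19) do not depend on $\mu$, and $N_\infty=0$ when $\mu=0$. Hence
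$$\Delta(s):=1+\int_0^\infty N_\infty(u)e^{su}\,du=\frac{c_\mu(1-s)}{c_0(1-s)}.$$

If $\alpha=\infty$, then $\Delta\equiv1$. Otherwise, by (S.3), every zero of $\Delta$ in $\operatorname{Re}s<2$ is real and lies at distance $\operatorname{dist}(\mu,\mathbb Z)\le p_*(\alpha)<p$ from the integers. In both cases we can choose $\sigma_1<p$ and $\sigma_2\in(1-p,2)$ such that $\Delta$ has no zero in the strip $\sigma_1\le\operatorname{Re}s\le\sigma_2$. Since $\Delta\to1$ at infinity in this strip, $1/\Delta$ is bounded there.

*Improved decay.* Let $\mathcal X_i=e^{-\sigma_it}L^2(\mathbb R)$. By the Plancherel and Paley–Wiener theorems, the operator $f\mapsto f+N_\infty*f$ is invertible on $\mathcal X_1$ and on $\mathcal X_1\cap\mathcal X_2$.

Let $E_b$ be the Volterra operator with kernel $\mathbb I[t>b]\{N(t,u)-N_\infty(u)\}$. By Young's inequality and dominated convergence, its norm on each $\mathcal X_i$ tends to zero as $b\to\infty$. For large $b$, the operator
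$$\mathcal Lf=f+N_\infty*f+E_bf$$
is thus also invertible on $\mathcal X_1$ and on $\mathcal X_1\cap\mathcal X_2$.

The function $B_b=B\,\mathbb I[t>b]$ belongs to $\mathcal X_1$. By (S.19),
$$\mathcal LB_b(t)=-\mathbb I[t>b]\int_{t-b}^\infty N(t,u)B(t-u)\,du.$$
As $B$ is bounded, the right side is $O(e^{-5t/2})$ on $(b,\infty)$, so it belongs to $\mathcal X_1\cap\mathcal X_2$. Uniqueness in $\mathcal X_1$ now gives $B_b\in\mathcal X_2$. Since $\sigma_2>1-p$, the Cauchy–Schwarz inequality yields (S.17). $\square$

## REFERENCES

CHALOPIN, J., CHEPOI, V. and NAVES, G. (2015). Isometric embedding of Busemann surfaces into $L_1$. *Discrete Comput. Geom.* **53** 16–37.

CHAUDHURI, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

ERDÉLYI, A., MAGNUS, W., OBERHETTINGER, F. and TRICOMI, F. G. (1953). *Higher Transcendental Functions, Vol. I.* McGraw-Hill, New York.

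GUILLEMIN, V. and KAZHDAN, D. (1980). Some inverse spectral results for negatively curved 2-manifolds. *Topology* **19** 301–312.

KOLTCHINSKII, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

KONEN, D. and PAINDAVEINE, D. (2023). Spatial quantiles on the hypersphere. *Ann. Statist.* **51** 2221–2245.

KORDYUKOV, YU. A. (1991). $L^p$-theory of elliptic differential operators on manifolds of bounded geometry. *Acta Appl. Math.* **23** 223–260.

LEHTONEN, J., RAILO, J. and SALO, M. (2018). Tensor tomography on Cartan–Hadamard manifolds. *Inverse Problems* **34** 044004.

LOCKHART, R. B. and MCOWEN, R. C. (1985). Elliptic differential operators on noncompact manifolds. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (4)* **12** 409–447.

LYONS, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41** 3284–3305.

LYONS, R. (2014). Hyperbolic space has strong negative type. *Illinois J. Math.* **58** 1009–1013.

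MUKHOMETOV, R. G. (1977). The reconstruction problem of a two-dimensional Riemannian metric, and integral geometry. *Dokl. Akad. Nauk SSSR* **232** 32–35.

SANTALÓ, L. A. (1976). *Integral Geometry and Geometric Probability.* Addison-Wesley, Reading, MA.

SEJDINOVIC, D., SRIPERUMBUDUR, B., GRETTON, A. and FUKUMIZU, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41** 2263–2291.

SHAPIRO, H. S. (1975). Majorant problems for Fourier coefficients. *Quart. J. Math. Oxford* **26** 9–18.

SHIN, H.-Y. and OH, H.-S. (2026). Quantiles on global non-positive curvature spaces. arXiv:2312.10870, version of August 2026.

SHUBIN, M. A. (1992). Spectral theory of elliptic operators on noncompact manifolds. *Astérisque* **207** 35–108.

*Spatial depth characterizes probability measures* (2026). Preprint, arXiv:2607.04375.
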